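# Exact Genericity Thresholds for Strict Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez, Ramos and Silva identified the weakest strict constraint qualifications associated with several sequential optimality conditions. The most demanding one, Scaled-AKKT-regularity, asks that MFCQ hold or that the active gradients generate the whole space. We measure how much the others add to it. For $C^\infty$ systems with $n$ variables, $m<n$ equalities and $p\ge2$ inequalities, we compute the least number of parameters for which an open set of families contains points satisfying the Cone Continuity Property, AGP-, CAKKT- or SAKKT-regularity, but not Scaled-AKKT-regularity. For CAKKT-regularity this number is $\binom{\ell+5}{5}+\binom{\ell+3}{3}+1$, where $\ell=\max\{0,n-m-p+1\}$. In generic families with fewer parameters, the first three conditions are equivalent to Scaled-AKKT-regularity at every feasible point. For SAKKT-regularity the number is only $m+1$. For LAGP-regularity, in inequality systems where some but not all constraints are fixed affine functions with independent gradients, it is $\binom{\ell+3}{3}+1$.

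**Key words:** Constraint qualifications, Sequential optimality conditions, Cone Continuity Property, Parametric optimization, Transversality.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1.1}$$

in which $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^\infty$.

Algorithms for (1.1) stop when an approximate stationarity test is passed. Letting the tolerance tend to zero gives a sequential optimality condition. A strict constraint qualification is a property of the constraints under which such a condition implies the Karush-Kuhn-Tucker (KKT) conditions.

Andreani, Martínez, Ramos and Silva [6, 7] found the weakest such property for several tests. For the Approximate KKT (AKKT) condition it is the Cone Continuity Property (CCP). For the Approximate Gradient Projection condition, its linear variant, and the Complementary and Strong AKKT conditions, the properties are called AGP-, LAGP-, CAKKT- and SAKKT-regularity. All five are strictly weaker than the property associated with the scaled test [7, Section 2], called *Scaled-AKKT-regularity*:

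$$\text{MFCQ holds at }x^*\quad\text{or}\quad K=\mathbb R^n. \tag{1.2}$$

Here MFCQ is the Mangasarian-Fromovitz constraint qualification. The cone $K$ is generated by $\pm\nabla h_i(x^*)$ and the gradients of the active inequalities.

We ask how far these five conditions go beyond (1.2). A single generic problem cannot distinguish them, because its active gradients are linearly independent. In a family of problems, however, degenerate points can survive every small perturbation. The number of parameters needed for this measures how rare such points are.

A *$q$-parameter family* is an element of $C^\infty(\mathbb R^n\times\mathbb R^q,\mathbb R^{m+p})$, which is a Baire space in the Whitney topology. Given a constraint qualification $Q$, a feasible point of a member of the family is *$Q$-exceptional* if it satisfies $Q$ but not (1.2). We say that $Q$ has *threshold* $\tau(Q)\in\{0,1,\dots,\infty\}$ if:

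- for each $q<\tau(Q)$, the families in some residual set have no $Q$-exceptional point;
- for each $q\ge\tau(Q)$, all families in some nonempty open set have a $Q$-exceptional point.

We write $\tau(\mathrm{AGP})$ for the threshold of AGP-regularity, and similarly for the other conditions. Put $\ell:=\max\{0,n-m-p+1\}$ and

$$N(\ell):=\binom{\ell+5}{5}+\binom{\ell+3}{3}+1,\qquad A(\sigma,\ell):=\sigma\binom{\ell+3}{3}+\frac{\ell\sigma(\sigma+3)}2,\qquad b(\ell):=\frac{(\ell+1)(\ell+4)}2 .$$

**Theorem 1.1.** *Assume that $m<n$ and $p\ge2$.*

1. $\tau(\mathrm{CAKKT})=N(\ell)$.
2. $\tau(\mathrm{CCP})=N(\ell)+A(n-1-\ell,\ell)$.
3. *If $m=0$, then $\tau(\mathrm{AGP})=N(\ell)$. If $m\ge1$, then*
$$\tau(\mathrm{AGP})=N(\ell)+\min\{A(m-1,\ell)+\ell(p-1),\ m\,b(\ell)\}.$$
4. $\tau(\mathrm{SAKKT})=m+1$.
5. *Let $m=0$. Suppose that the linear constraints used in LAGP are $p_0$ fixed affine inequalities with linearly independent gradients, where $1\le p_0\le\min\{n,p-1\}$. In the space of families of the other $p-p_0$ constraints, $\tau(\mathrm{LAGP})=\binom{\ell+3}{3}+1$.*

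*If $\ell\ge1$, the exceptional points in items 1, 2, 3 and 5 can be chosen so that the local error bound fails at them.*

For example, let $n=12$, $m=1$ and $p=2$. The thresholds of SAKKT-regularity, CAKKT-regularity, AGP-regularity and CCP are $2$, $3290$, $3300$ and $3596$. The threshold of Abadie's condition is $1$. Since the conditions of [6, 7] are the weakest for their tests, our lower bounds apply to every strict constraint qualification for those tests.

Generic regularity of a single problem goes back to Spingarn and Rockafellar [13], and one-parameter families were studied by Jongen, Jonker and Twilt [12]. The closest work is by Hamada, Hayano and Teramoto [10, 11]. They classify the constraint germs of generic families with at most four parameters, for large $n$, and decide which germs satisfy linear independence, MFCQ, Abadie's condition and Guignard's condition. We follow them in measuring examples by codimension.

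Their reductions do not apply to the conditions of [7], which can change when a multiple of an equality is added to an inequality. For instance, CCP holds at the origin for $x_1=0$, $0\le0$, but fails for $x_1=0$, $x_1x_2\le0$. Our argument uses no classification and covers any number of parameters.

Section 2 presents a small case that shows the mechanism. Section 3 collects the tools. The lower bounds are proved in Section 4 and attained in Section 5. Section 6 compares them with the thresholds of other constraint qualifications, and Section 7 discusses their scope.

**Notation**

We write $c=(h,g)$, denote its Jacobian by $Dc$, and put $\alpha^+=\max\{0,\alpha\}$. Norms are Euclidean. The normal cone to a convex set $X$ is $N_X$. The letter $C$ denotes positive constants that may change from line to line. The *local error bound* holds at $x^*$ if, for $x$ near $x^*$, the distance from $x$ to the feasible set is at most $C(\|h(x)\|+\|g(x)^+\|)$.

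## 2 Example: Two inequalities in the plane

Take the constraints $a\le0$ and $\varphi(a,y)\le0$, where

$$\varphi(a,y)=a^3+ay^4+y^6 .$$

At the origin $\nabla\varphi=0$ and $K=\mathbb R_+\times\{0\}$, so (1.2) fails. However,

$$|\partial_y\varphi|=|4ay^3+6y^5|\le 8|y|(3a^2+y^4)=8|y|\,\partial_a\varphi .$$

Hence every limit of nonnegative combinations of the two gradients, taken at points tending to the origin, lies in $K$. This is CCP. Feasible points satisfy $a\le-y^2/2$, while the violation at $(0,y)$ is $y^6$. Thus the error bound fails.

Give weight 2 to $a$ and weight 1 to $y$. All twelve monomials of weight at most five are missing from $\varphi$. Lemma 4.3 will show that this is forced, even by CAKKT-regularity, whenever $\varphi$ and $\nabla\varphi$ vanish at the origin. Together with the activity of the first constraint, this gives thirteen equations. The point itself supplies two unknowns, so $11=N(1)$ parameters are needed.

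## 3 Definitions and basic results

Fix a feasible point $x^*$. Let $J$ be the set of indices $j$ for which $c_j$ is an active inequality. A vector $\lambda\in\mathbb R^{m+p}$ is *admissible* if $\lambda_j\ge0$ for $j\in J$ and $\lambda_j=0$ for inactive inequalities. Thus $K=\{Dc(x^*)^T\lambda:\lambda\text{ admissible}\}$. MFCQ fails exactly when $Dc(x^*)^T\lambda=0$ for some admissible $\lambda\neq0$.

Define the polyhedron

$$\Omega(x):=\{x+\varepsilon:\ \langle\nabla h_i(x),\varepsilon\rangle=0,\ \ \langle\nabla g_j(x),\varepsilon\rangle\le(-g_j(x))^+\ \text{ for all }i,j\}.$$

Following [7], $x^*$ is AGP-regular if every limit of vectors in $N_{\Omega(x^k)}(x^k+\varepsilon^k)$, with $x^k\to x^*$ and $\varepsilon^k\to0$, lies in $K$. LAGP-regularity is the same requirement with $x^k$ restricted to the set $\Omega_L$ defined by the linear constraints. This agrees with the definition in [7], because a satisfied affine constraint equals its linearization.

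We treat the five conditions together by means of the following residuals.

| $Q$ | $R_Q(x,\lambda)$ |
|---|---|
| CCP | $0$ |
| CAKKT | $\sum_i\lvert\lambda_ic_i(x)\rvert$ |
| AGP | $\sum_{j\in J}\lambda_j(-c_j(x))^+$ |
| LAGP | $R_{\rm AGP}(x,\lambda)$ if $x\in\Omega_L$, and $+\infty$ otherwise |
| SAKKT | $0$ if $R_{\rm AGP}(x,\lambda)=0$, and $+\infty$ otherwise |

The AGP case of the next statement is essentially the multiplier form of AGP given in [2].

**Proposition 3.1.** *Each of the five conditions $Q$ holds at $x^*$ if and only if*

$$x^k\to x^*,\quad\lambda^k\text{ admissible},\quad R_Q(x^k,\lambda^k)\to0,\quad \omega^k:=Dc(x^k)^T\lambda^k\to\omega \tag{3.1}$$

*implies $\omega\in K$.*

*Proof.* For CCP, CAKKT and SAKKT this restates the definitions in [6, 7]. Consider AGP.

A vector $\omega^k\in N_{\Omega(x^k)}(x^k+\varepsilon^k)$ has the form $Dc(x^k)^T\lambda^k$, where each inequality multiplier satisfies

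$$\lambda_j^k\ge0,\qquad\lambda_j^k\langle\nabla c_j(x^k),\varepsilon^k\rangle=\lambda^k_j(-c_j(x^k))^+.$$

If $x^k\to x^*$, $\varepsilon^k\to0$ and $\omega^k\to\omega$, then $\lambda^k$ is eventually admissible and $R_{\rm AGP}(x^k,\lambda^k)=\langle\omega^k,\varepsilon^k\rangle\to0$.

Conversely, assume (3.1) and let $x^k+\varepsilon^k$ be the projection of $x^k+\omega^k$ onto $\Omega(x^k)$. Then $\omega^k-\varepsilon^k\in N_{\Omega(x^k)}(x^k+\varepsilon^k)$. Since $x^k\in\Omega(x^k)$,

$$\|\varepsilon^k\|^2\le\langle\omega^k,\varepsilon^k\rangle\le R_{\rm AGP}(x^k,\lambda^k)\to0 .$$

So the two sets of limits coincide. Neither argument changes $x^k$, so both apply to LAGP. □

The criterion in Proposition 3.1 is invariant under smooth changes of variables. Such a change preserves constraint values and multiplies all gradients by a continuous invertible matrix.

Let $S:=K\cap(-K)$. Let $I$ consist of the equality indices and of those $j\in J$ with $\nabla c_j(x^*)\in S$. This index set comes from [5].

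**Lemma 3.2.** *The gradients indexed by $I$ span $S$. There is an admissible $\bar\lambda$, supported in $I$ and positive on the inequalities of $I$, with $Dc(x^*)^T\bar\lambda=0$.*

*Proof.* Call an admissible $\lambda$ with $Dc(x^*)^T\lambda=0$ a relation. Every relation is supported in $I$, because $\lambda_j>0$ gives $-\nabla c_j(x^*)\in K$. If $\omega\in S$, admissible representations of $\omega$ and $-\omega$ add up to a relation, so both are supported in $I$. Finally, each inequality $j\in I$ occurs with a positive coefficient in some relation. Add these relations. □

We now use constraints as coordinates. An *adapted chart* $\xi=(z,a,y)\in\mathbb R^s\times\mathbb R^r\times\mathbb R^d$ at $x^*$ is obtained as follows.

- The components of $z$ are constraints of $I$ whose gradients form a basis of $S$.
- The components of $a$ are active inequalities whose gradients extend this to a basis of $\operatorname{span}K$.
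- The components of $y$ are functions $x_i-x_i^*$ that complete the coordinate system.

Put $w=(a,y)$. Let $\varphi=(\varphi_1,\dots,\varphi_\nu)$ be the constraints of $I$ that are not components of $z$, written as functions of $\xi$. In the chart,

$$K=\mathbb R^s\times P\times\{0\},\qquad \varphi(0)=0,\qquad D_w\varphi(0)=0, \tag{3.2}$$

where $P\subset\mathbb R^r$ is a polyhedral cone with $P\cap(-P)=\{0\}$. If (1.2) fails, then

$$\nu\ge1,\qquad r+d\ge1,\qquad d\ge n-m-p+\nu . \tag{3.3}$$

The last inequality follows from $s+r+\nu\le m+p$. In particular, $d\ge\ell$.

A monomial is *absent* from a function if its Taylor coefficient at $\xi=0$ vanishes.

**Lemma 3.3.** *For each $q$ there is a residual set $\mathcal G_q$ of $q$-parameter families with the following property. If, in an adapted chart at a feasible point of a member of the family, a finite set $\mathcal A_i$ of monomials is absent from $\varphi_i$ for each $i$, then*

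$$q\ \ge\ \sum_{i=1}^\nu|\mathcal A_i|-d. \tag{3.4}$$

*The same holds in the setting of Theorem 1.1(5), for charts in which no $\varphi_i$ is a fixed constraint.*

*Proof.* We use the following consequence of Thom's transversality theorem [9, Theorem II.4.9]. If a submanifold of a jet space has codimension greater than the dimension of the source, then the maps whose jets avoid it form a residual set.

Fix the indices defining $z,a,y,\varphi$ and the sets $\mathcal A_i$. There are countably many choices. In a jet space of sufficiently high order, consider the open set on which $(z,a,y)$ has an invertible derivative with respect to $x$. On this set, the Taylor coefficients of $\varphi$ in the chart centered at the base point are smooth functions. When the other data are fixed, they are obtained from the Taylor coefficients of $\varphi$ with respect to $x$ by a linear isomorphism.

Hence the $n-d$ equations $z=0$, $a=0$ and the $\sum_i|\mathcal A_i|$ equations expressing absence are independent. They define a submanifold of codimension $n-d+\sum_i|\mathcal A_i|$. This exceeds $n+q$ when (3.4) fails.

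If some components of $(z,a)$ are fixed affine constraints, their equations are independent affine equations in the base point. The codimension is unchanged. □

We will sometimes split $z=(u,v)$ with $u\in\mathbb R^\kappa$ and $v\in\mathbb R^\sigma$. The components of $y,a,v,u$ receive the *weights* $1,2,2,4$, respectively. An expression such as $vay$ stands for all monomials $v_ia_jy_k$.

Let $\mathcal A(d,r,\sigma,\kappa)$ consist of the monomial $1$ and all monomials of weight at most five that contain a component of $w$. Put

$$F(d,r,\sigma,\kappa):=|\mathcal A(d,r,\sigma,\kappa)|-d.$$

**Lemma 3.4.** *We have $F(\ell,1,\sigma,\kappa)=N(\ell)+A(\sigma,\ell)+\ell\kappa$. Moreover, $F(d,r,\sigma',\kappa')\ge F(\ell,1,\sigma,\kappa)$ whenever*

$$d\ge\ell,\quad r\ge1,\quad d+r+\sigma'\ge\ell+1+\sigma,\quad d+r+\sigma'+\kappa'\ge\ell+1+\sigma+\kappa .$$

*Proof.* The monomials in $(a,y)$ alone number $\binom{\ell+5}5+\binom{\ell+3}3+\ell+1$. Those linear in $v$ number $\sigma\big(\binom{\ell+3}3-1\big)+\sigma(\ell+1)$. The remaining ones are $vvy$ and $uy$, which number $\ell\binom{\sigma+1}2$ and $\ell\kappa$. This gives the formula.

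In general, $F$ equals $1+r$ plus the number of monomials of degree at least two in $\mathcal A$. List both sets of variables in the order $y,a,v,u$. Send the $i$-th variable for $(\ell,1,\sigma,\kappa)$ to the $i$-th variable for $(d,r,\sigma',\kappa')$. This does not increase weights, and it sends components of $w$ to components of $w$. It therefore induces an injection on the monomials of degree at least two. □

## 4 Lower bounds for the thresholds

In this section $x^*$ is a $Q$-exceptional point of a family in $\mathcal G_q$, and we work in an adapted chart. We show that $q$ is at least the number given in Theorem 1.1.

### 4.1 Taylor coefficients that must vanish

Let $e_Q(\xi):=R_Q(\xi,\mathbf 1_I)$, where $\mathbf 1_I$ is the indicator vector of $I$.

**Lemma 4.1.** *Let $\xi(t)\to0$ as $t\downarrow0$, and suppose that*

$$D_w\varphi(\xi(t))=t^k(M+o(1)),\qquad e_Q(\xi(t))=o(t^k).$$

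*Then the columns of $M$ corresponding to $y$ vanish. If $-M$ arises in the same way from another curve, then $M=0$.*

*Proof.* For $\beta\in\mathbb R^\nu$, let $\lambda(\xi,\beta)$ assign the multiplier $\beta$ to $\varphi$, the multiplier $-D_z\varphi(\xi)^T\beta$ to $z$, and zero to the other constraints. The corresponding combination of gradients is $(0,D_w\varphi(\xi)^T\beta)$.

Let $\mathcal B$ be the set of $\beta$ for which $\lambda(0,\beta)$ is positive on all inequalities of $I$. This set is open, and it is nonempty by Lemma 3.2. For $\beta\in\mathcal B$ and small $t$, the vector $t^{-k}\lambda(\xi(t),\beta)$ is admissible. Its residual is at most $Ct^{-k}e_Q(\xi(t))\to0$. Proposition 3.1 and (3.2) give

$$M^T\beta\in P\times\{0\}\quad\text{for all }\beta\in\mathcal B .$$

Both claims follow, because $\mathcal B$ spans $\mathbb R^\nu$ and $P\cap(-P)=\{0\}$. □

The only constraints of $I$ that can be nonzero on $\{z=0\}$ are the $\varphi_i$. Hence, for CCP, AGP and CAKKT,

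$$e_Q(0,w)\le C\|\varphi(0,w)\|. \tag{4.1}$$

**Lemma 4.2.** *If (4.1) holds, then $r\ge1$.*

*Proof.* Suppose that $r=0$, so that $d\ge1$. If the Taylor series of $\varphi(0,y)$ is nonzero, let $H$ be its lowest homogeneous part, of degree $k+1\ge2$. On the lines $(0,ty)$, Lemma 4.1 applies with $M=DH(y)$. It gives $DH\equiv0$, a contradiction. Thus all monomials in $y$ are absent from $\varphi_1$, which contradicts (3.4). □

**Lemma 4.3.** *Write $z=(u,v)$. Suppose either that $v$ is empty and (4.1) holds, or that $e_Q$ vanishes on $\{u=0\}$. Then $\mathcal A(d,r,\sigma,0)$ is absent from every $\varphi_i$.*

*Proof.* We work on $\{u=0\}$. By (3.2), the monomials $1$, $a$ and $y$ are absent. We apply Lemma 4.1 four times, each time with $e_Q=O(t^{k+1})$. Under the second hypothesis this bound is trivial. Under the first, it follows from (4.1), because the preceding steps give $\varphi=O(t^{k+1})$ on the curve being used.

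1. Take the lines $t(v,w)$ and $k=1$. Then $M$ is the $w$-derivative of the quadratic part of $\varphi$. It is odd in $(v,w)$, so it vanishes. All quadratic monomials containing a component of $w$ are absent.

2. Take the same lines and $k=2$. Now $M$ is the $w$-derivative of the cubic part, and its $y$-columns vanish. All cubic monomials containing a component of $y$ are absent.

3. Take the curves $(t^2v,t^2a,ty)$ and $k=3$. The monomials that can still contribute to $D_w\varphi$ are cubic in $(v,a)$ or have degree at least four. Among them, only $y^4$ and $ay^3$ contribute at order $t^3$, and none contributes at a lower order. Thus $M$ is a cubic form in $y$. It is odd, so it vanishes, and $y^4$ and $ay^3$ are absent.

4. Take the same curves and $k=4$. The $y$-columns of $M$ form the $y$-derivative of the part of $\varphi$ of weight five, and they vanish. Every monomial of weight five contains a component of $y$, so all such monomials are absent.

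A cubic monomial of weight at most five contains a component of $y$. A monomial of higher degree and weight at most five is of type $y^4$ or has weight five. So all cases are covered. □

### 4.2 CAKKT-regularity and the Cone Continuity Property

**Theorem 4.4.** *If $Q$ is CAKKT-regularity, then $q\ge N(\ell)$. If $Q$ is CCP, then $q\ge N(\ell)+A(n-1-\ell,\ell)$.*

*Proof.* In both cases $r\ge1$ by Lemma 4.2. For CAKKT, apply Lemma 4.3 with $v$ empty. Then (3.3), (3.4) and Lemma 3.4 give

$$q\ge F(d,r,0,0)\ge F(\ell,1,0,0).$$

For CCP we have $e_Q\equiv0$, so we may take $v=z$. Since $d+r+s=n$,

$$q\ge F(d,r,s,0)\ge F(\ell,1,n-1-\ell,0).\qquad\square$$

### 4.3 AGP-regularity and SAKKT-regularity

Here we choose $z=(u,v)$ in a particular way. The components of $u$ are inequalities of $I$ whose gradients form a basis of the span of all inequality gradients of $I$. The components of $v$ are equalities. There are two cases.

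*Case I: every $\varphi_i$ is an equality.* Then $\sigma=m-\nu$, so $1\le\nu\le m$. Both $e_{\rm AGP}$ and $e_{\rm SAKKT}$ vanish on $\{u\ge0\}$.

*Case II: some $\varphi_i$, say $\varphi_1$, is an inequality.* Then $\sigma+\nu-1\ge m$. By the choice of $u$, the linear monomials $v$ are absent from every $\varphi_i$ that is an inequality.

In Case I, Lemmas 4.2 and 4.3 apply to both conditions. The set $\mathcal A(d,r,\sigma,0)$ contains $1$, $a_1$, $a_1^2$, $a_1v$ and $y$. Therefore

$$q\ge\nu(3+m-\nu)=m+2+(\nu-1)(m+2-\nu)\ge m+2. \tag{4.2}$$

**Theorem 4.5.** *If $Q$ is SAKKT-regularity, then $q\ge m+1$.*

*Proof.* Case I follows from (4.2). In Case II, the monomial $1$ is absent from every $\varphi_i$, and $v$ and $y$ are absent from $\varphi_1$. So (3.4) gives $q\ge\nu+\sigma\ge m+1$. □

**Theorem 4.6.** *Let $Q$ be AGP-regularity. In Case I, which requires $m\ge1$, we have $q\ge N(\ell)+A(m-1,\ell)+\ell(p-1)$. In Case II we have $q\ge N(\ell)+m\,b(\ell)$.*

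*Proof.* By Lemma 4.2, $r\ge1$.

*Case I.* If $\ell=0$, the claim is (4.2). Let $\ell\ge1$. Apply Lemma 4.1, with $k=1$, to the positive $u_j$-axes. It shows that the monomials $uy$ are absent. Together with Lemma 4.3, this gives $q\ge F(d,r,\sigma,\kappa)$.

By (3.3), $d\ge\ell+\nu-1$, so $d+r+\sigma\ge\ell+m$. Also $d+r+\sigma+\kappa=n=\ell+m+p-1$. Lemma 3.4 yields $q\ge F(\ell,1,m-1,p-1)$, as claimed.

*Case II.* The first alternative of Lemma 4.3, applied on $\{z=0\}$, shows that $\mathcal A(d,r,0,0)$ is absent from every $\varphi_i$. On $\{u=0\}$, the function $e_{\rm AGP}$ is at most the sum of $|\varphi_i|$ over those $\varphi_i$ that are inequalities. These functions have no linear part in $(v,w)$. Step 1 in the proof of Lemma 4.3 therefore applies, and $va$ and $vy$ are absent.

Now consider the curves with $u=0$ and $a=0$ on which the other two coordinates are $t^3v$ and $t^2y$. By the absences already established,

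$$e_{\rm AGP}=O(t^6),\qquad D_w\varphi=t^5M(v,y)+O(t^6),$$

where $M$ is bilinear. It changes sign with $v$, so it vanishes by Lemma 4.1. Thus $vyy$ and $vay$ are absent.

The monomials $v$, $va$, $vy$, $vyy$, $vay$ absent from $\varphi_1$ number at least

$$\sigma\Big(2+2d+\binom{d+1}2\Big)=\sigma\,b(d).$$

Each other $\varphi_i$ has at least $b(d)$ absent monomials, namely $1$, $a_1$, $y$, $yy$, $a_1y$. Consequently

$$q\ge F(d,r,0,0)+(\sigma+\nu-1)\,b(d)\ge N(\ell)+m\,b(\ell).\qquad\square$$

### 4.4 LAGP-regularity

**Theorem 4.7.** *In the setting of Theorem 1.1(5), if $Q$ is LAGP-regularity, then $q\ge\binom{\ell+3}3+1$.*

*Proof.* Include all fixed constraints of $I$ among the components of $z$. This is possible because their gradients are independent. The bound (4.1) holds at those points $(0,w)$ that lie in $\Omega_L$. If $r=0$, all active constraints belong to $I$, so all points $(0,w)$ near the origin lie in $\Omega_L$. This contradicts Lemma 4.2. Hence $r\ge1$.

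Each active constraint outside $I$ has a gradient with zero $y$-component and with $a$-component $\pi_j\in P\setminus\{0\}$. Since $P$ is pointed, the open cone

$$U:=\{a:\langle\pi_j,a\rangle<0\text{ for all such }j\}$$

is nonempty. For $a\in U$ and any $y$, the point $(0,ta,ty)$ lies in $\Omega_L$ for small $t>0$. By Lemma 4.1 with $k=1$, the $y$-derivative of the quadratic part of $\varphi(0,\cdot)$ vanishes on $U\times\mathbb R^d$. Hence $yy$ and $ay$ are absent.

Next fix $y$. On the curve $(0,t^2a,ty)$, an active constraint outside $I$ equals $t^2(\langle\pi_j,a\rangle+H_j(y))+O(t^3)$, where $H_j$ is a quadratic form. Taking for $a$ a large multiple of an element of $U$ keeps the curve in $\Omega_L$. Along it, $\varphi=O(t^3)$ and $D_w\varphi=t^2M+O(t^3)$. The $y$-columns of $M$ form the derivative of the cubic part of $\varphi(0,0,y)$. By Lemma 4.1, the monomials $y^3$ are absent.

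Thus all monomials in $w$ of weight at most three are absent, and

$$q\ge\binom{d+3}3+r(d+1)-d\ge\binom{\ell+3}3+1.\qquad\square$$

## 5 Examples that attain the lower bounds

A *model* is a constraint system in the variables $\xi=(z,a,y)$ of the following form. It has $n-d$ constraints equal to the coordinates $(z,a)$ and one polynomial constraint $\varphi^0$. Any remaining inequalities are the constant $-1$.

**Lemma 5.1.** *Let $\mathcal A\ni1$ be a set of monomials of degree at most five that are absent from $\varphi^0$. Suppose that $\mathcal A$ contains $y_1^k,\dots,y_d^k$ for some $k\ge1$, and that the coefficients of $y_j^k$ in $\partial\varphi^0/\partial y_i$ form a nonsingular matrix. Let $q\ge|\mathcal A|-d$ and $\delta>0$.*

*Then every family in some nonempty open set of $q$-parameter families has a feasible point with the same active constraints as the model has at the origin, and with the following property. In the chart given by the $n-d$ coordinate constraints and the translated variables $y$, the set $\mathcal A$ is absent from the remaining active constraint $\varphi$, and the 6-jet of $\varphi$ is within $\delta$ of that of $\varphi^0$.*

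*Proof.* It suffices to treat $q=|\mathcal A|-d$, since further parameters can be set to zero. Replace $\varphi^0$ by $\varphi^0+\sum_\alpha\theta_\alpha\xi^\alpha$, where $\xi^\alpha$ ranges over $\mathcal A\setminus\{y_1^k,\dots,y_d^k\}$.

For a family close to this one, let $\Phi(\xi,\theta)\in\mathbb R^{n+q}$ list the values of the $n-d$ coordinate constraints and the Taylor coefficients of $\varphi$ indexed by $\mathcal A$, in the chart centered at $\xi$. For the unperturbed family, $\Phi(0)=0$.

Moreover, $D\Phi(0)$ is invertible. Indeed, the first $n-d$ equations force the $(z,a)$-components of a kernel vector to vanish. The equations indexed by $y_j^k$ then force its $y$-component to vanish, and the other equations force its $\theta$-component to vanish.

Families that are $C^7$-close on a fixed compact ball give $C^1$-close maps $\Phi$. By the inverse function theorem, these maps have zeros, which tend to the origin with the size of the perturbation. These zeros are the required points. □

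The lemma also holds when some coordinate constraints are kept fixed.

**Example 5.1.** (The threshold of SAKKT-regularity.)

Let $r=0$ and $d=n-m$. Take the equalities $z=0$ and the inequality $\varphi^0=-\|z\|^2-\|y\|^2\le0$. Apply Lemma 5.1 with $\mathcal A=\{1,z,y\}$ and $k=1$, so that $|\mathcal A|-d=m+1$.

At the resulting points $\nabla\varphi(0)=0$ and $K=\mathbb R^m\times\{0\}$, so (1.2) fails. For small $\delta$, the function $\varphi$ is negative in a punctured neighborhood of the origin. A multiplier with finite SAKKT residual therefore produces only vectors in $K$. Hence these points are SAKKT-regular.

**Example 5.2.** (The other thresholds.)

Let $d=\ell$, $r=1$ and $z\in\mathbb R^{n-1-\ell}$. Note that $n-1-\ell\ge m$. Each of the following models contains the inequality $a\le0$. Put $\psi:=a^3+a\|y\|^4+\|y\|^6$.

| Model | $Q$ | Constraints among $z$ | Constraint $\varphi^0$ |
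|---|---|---|---|
| 1 | CAKKT | $m$ equalities, the rest inequalities | $\psi-\sum z_i\le0$ |
| 2 | CCP | as in Model 1, with $v=z$ | $\psi+a\lVert z\rVert^2-\sum z_i\le0$ |
| 3 | AGP, $m\ge1$ | $m-1$ equalities $v$, inequalities $u$ | $\psi+a\lVert v\rVert^2+(a-1)\sum u_j=0$ |
| 4 | AGP | $m$ equalities $v$, inequalities $u$ | $\psi-\lVert v\rVert^2-\sum u_j\le0$ |
| 5 | LAGP, $m=0$ | inequalities $u=z$ | $-a^2+a\lVert y\rVert^2+\lVert y\rVert^4-\sum u_j\le0$ |

Each model has $m$ equalities and $n-\ell+1-m\le p$ active inequalities. In Model 5 we have $p_0\le n-\ell$. After an affine change of variables, the fixed constraints are therefore $a,u_1,\dots,u_{p_0-1}$.

We apply Lemma 5.1 with $k=5$ in Models 1–4, with $k=3$ in Model 5, and with the following sets.

| Model | $\mathcal A$ | $\lvert\mathcal A\rvert-\ell$ |
|---|---|---|
| 1 | $\mathcal A(\ell,1,0,0)$ | $N(\ell)$ |
| 2 | $\mathcal A(\ell,1,n-1-\ell,0)$ | $N(\ell)+A(n-1-\ell,\ell)$ |
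| 3 | $\mathcal A(\ell,1,m-1,n-m-\ell)$ | $N(\ell)+A(m-1,\ell)+\ell(p-1)$ |
| 4 | $\mathcal A(\ell,1,0,0)\cup\{v,va,vy,vyy,vay\}$ | $N(\ell)+m\,b(\ell)$ |
| 5 | monomials in $w$ of weight at most 3 | $\binom{\ell+3}3+1$ |

The matrix in that lemma is $k+1$ times the identity. It remains to show that the resulting points are exceptional.

**Theorem 5.2.** *For small $\delta$, the points given by Lemma 5.1 for Models 1–5 are $Q$-exceptional. If $\ell\ge1$, the local error bound fails at them.*

*Proof.* Let $W=6$ in Models 1–4 and $W=4$ in Model 5. For small $\delta$ we have, near the origin,

$$-2\le\partial\varphi/\partial z_i\le-\tfrac12 \tag{5.1}$$

for every inequality $z_i$, and for every $z_i$ in Models 1 and 2. Also $\nabla_w\varphi(0)=0$. Therefore $K=\mathbb R^{n-1-\ell}\times\mathbb R_+\times\{0\}$. The relation $\nabla\varphi(0)-\sum_i\partial_{z_i}\varphi(0)\nabla z_i=0$ is admissible. So (1.2) fails, and $I$ consists of $z$ and $\varphi$.

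*An estimate for the gradient.* We claim that for every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\|\nabla_y\varphi(\xi)\|\le\varepsilon\,\partial_a\varphi(\xi)+C_\varepsilon\, e_Q(\xi) \tag{5.2}$$

in some neighborhood of the origin. In Model 5 we claim this only on $\Omega_L$, where $a\le0$.

Given $\xi$, define $\xi'$ as follows. In Models 1, 4 and 5, replace $z$ by $0$. In Model 2, let $\xi'=\xi$. In Model 3, replace $u$ by $u^+$. Let $\rho$ be the weighted size of $\xi'$, that is, the sum of $|\xi'_i|^{1/\operatorname{weight}(\xi_i)}$ over its nonzero coordinates.

Since $\mathcal A$ is absent, Taylor's formula gives

$$\nabla_y\varphi(\xi')=O(\rho^{W-1}),\qquad\partial_a\varphi(\xi')=G(\xi')+O(\rho^{W-1}),$$

where $G$ is weighted homogeneous of weight $W-2$. For $\varphi^0$, the polynomial $G$ equals:

- $3a^2+\|y\|^4$ in Models 1 and 4;
- $3a^2+\|y\|^4+\|v\|^2$ in Model 2;
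- $3a^2+\|y\|^4+\|v\|^2+\sum u_j$ in Model 3;
- $-2a+\|y\|^2$ in Model 5.

In each case $G$ is positive on the compact set where $\rho=1$ and the restrictions on $\xi'$ hold. This persists for small $\delta$. Hence there is $\gamma>0$ such that, near the origin,

$$\partial_a\varphi(\xi')\ge\gamma\rho^{W-2},\qquad\|\nabla_y\varphi(\xi')\|\le C\rho^{W-1}.$$

Thus (5.2) follows once we show that, for every $\eta>0$, near the origin,

$$\|\nabla_w\varphi(\xi)-\nabla_w\varphi(\xi')\|\le\eta\rho^{W-2}+C_\eta\, e_Q(\xi). \tag{5.3}$$

In Models 1–3 this is immediate, because $\|\xi-\xi'\|\le e_Q(\xi)$.

In Model 4, the absence of $v,va,vy,vyy,vay$ gives $\nabla_v\varphi(\xi')=O(\rho^3)$ and $D_v\nabla_w\varphi(\xi')=O(\rho^2)$. The Hessian of $\varphi$ with respect to $v$ is close to $-2$ times the identity. Therefore

$$\varphi(0,v,w)\le C\rho^6+C\rho^3\|v\|-\tfrac12\|v\|^2\le C\rho^W-\tfrac14\|v\|^2 .$$

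The last bound also holds in Model 5, where $v$ is empty. In both models $e_Q=(-\varphi)^++\sum_j(-u_j)^+$. By (5.1) and the mean value theorem,

$$\tfrac12\sum_j u_j^+\le\varphi(0,v,w)-\varphi(\xi)+2\sum_j(-u_j)^+\le\varphi(0,v,w)+2e_Q(\xi).$$

It follows that

$$\|u\|+\|v\|^2\le C\big(\rho^W+e_Q(\xi)\big). \tag{5.4}$$

The left side of (5.3) is at most $C(\|u\|+\|v\|^2+\|v\|\rho^2)$. The last term occurs only in Model 4, where $C\|v\|\rho^2\le\frac\eta2\rho^4+C_\eta\|v\|^2$. Since $\rho^W=o(\rho^{W-2})$, inequality (5.4) gives (5.3). This proves (5.2).

*The condition $Q$ holds.* Take sequences as in (3.1), written in the chart, and let $\beta^k$ and $\mu^k\ge0$ be the multipliers of $\varphi$ and $a$. Then

$$\omega_z^k=\lambda_z^k+\beta^k\nabla_z\varphi(\xi^k),\qquad\omega_a^k=\mu^k+\beta^k\partial_a\varphi(\xi^k),\qquad\omega_y^k=\beta^k\nabla_y\varphi(\xi^k).$$

If $\{\beta^k\}$ has a bounded subsequence, then $\omega_a\ge0$ and $\omega_y=0$, so $\omega\in K$.

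Otherwise $|\beta^k|\to\infty$ and $\lambda_z^k/\beta^k\to-\nabla_z\varphi(0)$. In fact $\beta^k\to+\infty$. This is clear when $\varphi$ is an inequality. In Model 3 it follows from (5.1), because $u$ is nonempty and its multipliers are nonnegative.

By (5.1), every constraint that occurs in $e_Q$ eventually has multiplier at least $\beta^k/4$. Hence $\beta^ke_Q(\xi^k)\le4R_Q(\xi^k,\lambda^k)\to0$. Multiplying (5.2) by $\beta^k$ and passing to the limit, we obtain $\|\omega_y\|\le\varepsilon\omega_a$ for every $\varepsilon>0$. Again $\omega\in K$.

*The error bound fails when $\ell\ge1$.* By (5.1), every feasible point $(z,a,y)$ near the origin satisfies $\varphi(0,a,y)\le\varphi(z,a,y)\le0$. For small $\delta$, the part of $\varphi(0,\cdot)$ of weight $W$ is positive where $a=0$ and $\|y\|=1$, and there are no terms of lower weight. So there is $\eta>0$ such that $\varphi(0,a,y)>0$ whenever $0<\|y\|\le\eta$ and $|a|\le\eta\|y\|^2$.

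For small $y\ne0$, the distance from $(0,0,y)$ to the feasible set is therefore at least $\eta\|y\|^2/4$. The violation at that point is $O(\|y\|^W)$, with $W\ge4$. Since the chart is locally bi-Lipschitz, the error bound fails. □

Theorems 4.4–4.7, Examples 5.1 and 5.2, and Theorem 5.2 together prove Theorem 1.1.

## 6 Relations with other constraint qualifications

We keep the assumptions $m<n$ and $p\ge2$. The two propositions below are elementary, and are included for comparison.

### 6.1 Constant rank conditions

The condition CRSC of [5] asks that the gradients indexed by $I$ have constant rank near $x^*$. It is implied by the constant rank and constant positive linear dependence conditions and by their relaxed versions [5].

**Proposition 6.1.** *CRSC, and every condition that implies it, has infinite threshold.*

*Proof.* In an adapted chart, CRSC gives $D_w\varphi\equiv0$, and so $\varphi(0,w)\equiv0$. At an exceptional point, (3.3) then provides infinitely many absent monomials. By Lemma 3.3, no family in $\mathcal G_q$ has such a point. □

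### 6.2 Pseudonormality and weaker conditions

Pseudonormality [8] holds at $x^*$ if $\langle\lambda,c(x)\rangle\le0$ near $x^*$ for every admissible $\lambda$ with $Dc(x^*)^T\lambda=0$. It implies quasinormality and the conditions of Abadie and Guignard. For the last two, much more detailed information is given in [11].

**Proposition 6.2.** *Pseudonormality, and every condition implied by it, has threshold one.*

*Proof.* If MFCQ fails, then $\nu\ge1$ and the monomials $1$ and $y$ are absent from $\varphi_1$. So (3.4) gives $q\ge1$.

For the converse, use the model of Example 5.1 with $\mathcal A=\{1,y\}$, so that $|\mathcal A|-d=1$. At the resulting points (1.2) fails. Every admissible relation gives

$$\langle\lambda,c\rangle=\beta\big(\varphi-\langle\nabla_z\varphi(0),z\rangle\big),\qquad\beta\ge0.$$

This is nonpositive near the origin, because the Hessian of $\varphi$ is negative definite. □

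The 2015 preprint of [7] states, in Theorem 5.1(4), that SAKKT-regularity implies CAKKT-regularity. That would conflict with Theorem 1.1, but the implication is false. The constraint $-x^2\le0$ on $\mathbb R$ is SAKKT-regular at $0$, where $K=\{0\}$. The sequences $x^k=1/k$ and $\lambda^k=k$ satisfy (3.1) for CAKKT with $\omega=-2$.

## 7 Final remarks

Consider a generic family with $m<n$, $p\ge2$ and fewer than $N(\ell)$ parameters. The Scaled-AKKT, AKKT, AGP and CAKKT conditions then guarantee KKT for all objectives at exactly the same feasible points, namely those satisfying (1.2). At any other feasible point, Proposition 3.1 provides a linear objective for which CAKKT holds and KKT fails. With $N(\ell)$ parameters this equivalence breaks down on an open set of families.

Tests that restrict the signs of the constraints behave differently. For fixed $m$ and $p$, the threshold has order $n^5$ for AKKT, AGP and CAKKT. It has order $n^3$ for LAGP in the setting of Theorem 1.1(5), and it does not depend on $n$ for SAKKT. Later convergence theories [1, 3, 4] cover quasinormal points, so Proposition 6.2 applies to their constraint qualifications.

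Our statements concern genericity among all smooth families. They do not diminish the value of these qualifications for structured problems, such as those with linear or repeated constraints. We have not determined the threshold of LAGP-regularity in the presence of equalities, nor the thresholds within structured classes such as quadratic or complementarity constraints.
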